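\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\POD}{\mathrm{POD}}

\begin{document}
\begin{center}
{\Large\bf The Price of Direction Invariance and Recursive Updating\\[2pt] in Detecting High Dimensional Transient Signals}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf ABSTRACT:} A stream of $W$ independent $N$-variate normal observations with known covariance is monitored for a transient mean shift $\mu$ of unknown onset, length $L$ and direction. We assume $N\ge(\log_2W)^3$ and fix the false detection probability and the required power. With unlimited memory, signal energy $L\|\mu\|^2=2\sqrt{N\ln(W/L)}+O(\sqrt N)$ suffices. We ask how much more is needed by a direction invariant recursive chart that stores $k$ vectors and any number of scalars and may update them in any data-dependent way. The multivariate EWMA chart has $k=1$. For $k$ up to a constant times $\ln W$, we show that the least additional energy has exact order $\sqrt N(\ln W)/k$. The lower bound holds at all but a small fraction of the dyadic lengths, and a chart with random reference values attains it. Hence such charts can be first-order optimal for all $L\le W^\gamma$, $0<\gamma<1$, if and only if $k/\sqrt{\ln W}\to\infty$. The invariance is itself costly: a chart without it needs additional energy only $O(\sqrt{N(\ln W)/k})$ while storing $O(kN)$ numbers.\\

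\noindent{\bf Keywords:} Direction invariance; EWMA and GLRT procedures; Memory lower bound; Power of detection; Transient signal.\\
\noindent{\bf Subject Classifications:} 62L10; 62C20

\section{Introduction}

Let $X_1,\dots,X_W$ be independent normal vectors in $\mathbb R^N$ with a known covariance matrix, standardized to $I_N$. The mean of $X_t$ is $\mu$ for $\nu<t\le\nu+L$ and zero otherwise, with $\nu$, $L$ and $\mu$ unknown. We write $\theta=\|\mu\|^2$ and call $L\theta$ the {\em energy} of the signal. Wu and Siegmund (2022) compared several direction invariant charts for this problem. In their simulations, with $N=20$ and $20\le L\le50$, the multivariate EWMA (MEWMA) chart of Lowry et al.\ (1992) has about the power of the windowed generalized likelihood ratio test (GLRT). They recommend it because it is cheap to update and its design needs no signal length. We ask how good any direction invariant, cheaply updated chart can be when the length is unknown on all scales.

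Without a memory constraint the answer is given by a scan whose limits depend on the window length (D\"umbgen and Spokoiny (2001), Chan and Walther (2015)). The usual way to save memory is to keep one or a few statistics for each scale of a geometric grid. In related formulations this is done with windows by Lai (1995), with parallel recursive chi-square tests by Nikiforov (2000), with multi-charts by Han et al.\ (2007), and in high dimension by Chen et al.\ (2022) and Moen (2025). To cover all lengths up to $W$, these designs store at least of order $\ln W$ vectors. Memory lower bounds for Gaussian mean problems usually count bits; see Garg et al.\ (2026) and Wu et al.\ (2026). Lower bounds for rotation invariant algorithms have been proved for sparse targets, without a memory constraint (Warmuth et al.\ (2024)). We know of no earlier lower bound on the number of vectors that a chart must store.

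Let $\tau$ be the first alarm time, and let $P_0$ and $P^{\nu,L}_\mu$ denote probability without and with the signal. The chart keeps running after an alarm. Its false detection probability and power of detection are
\[
\FDP=P_0(\tau\le W),\qquad
\POD(L,\mu)=\min_{0\le\nu\le W-L}P^{\nu,L}_\mu\bigl(\text{an alarm in }(\nu,\nu+L]\bigr).
\]
For a chart started in its stationary state, these are the criteria of Wu and Siegmund (2022). Counting only first alarms changes the power by at most the FDP. Throughout,
\[
W=2^J,\qquad N\ge J^3 .
\]
Fix $0<\alpha<\beta<1$. We say that a chart has {\em excess} $u\ge0$ if $\FDP\le\alpha$ and, for all $1\le L\le W$,
\[
\POD(L,\mu)\ge\beta\quad\text{whenever}\quad L\theta\ge\sqrt N\bigl(2\sqrt{\ln(W/L)}+u\bigr).
\]
The first term is the first-order boundary for charts with unlimited memory, and the GLRT with suitable limits has bounded excess (Section 3.2).

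In Section 2 we prove that every direction invariant chart with $k\le cJ$ vectors has excess at least $cJ/k$, where $c>0$ depends only on $\alpha$ and $\beta$. The chart may use unlimited scalar memory and arbitrary adaptive weights and restarts. In Section 3 we construct such a chart with excess $O(J/k)$. Thus any number of vectors growing faster than $\sqrt{\ln W}$ gives first-order optimality, and no smaller number does. In Section 4 we give up direction invariance and obtain excess $O(\sqrt{J/k})$ with $O(kN)$ stored numbers. Three proofs are placed in the Appendix. Constants $C$ may change from line to line and never depend on $N$, $J$, $k$ or the signal.

\section{Direction Invariant Recursive Charts}
\subsection{Definitions}

A {\em $k$-vector chart} has a state $(Y_t,H_t)$, where $Y_t$ is an $N\times k$ matrix and $H_t$ lies in an arbitrary standard Borel space. The state is updated by measurable maps
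\[
(Y_t,H_t)=\Psi_t(Y_{t-1},H_{t-1},X_t,U_t),
\]
and the alarm decision at time $t$ is a function of $H_t$. The $U_t$ are i.i.d.\ randomization variables. The initial state, the $U_t$ and the observations are independent.

The chart is {\em direction invariant} if, for every orthogonal matrix $O$, replacing $(Y_{t-1},X_t)$ by $(OY_{t-1},OX_t)$ replaces $(Y_t,H_t)$ by $(OY_t,H_t)$, and $(OY_0,H_0)$ has the law of $(Y_0,H_0)$. No linearity or continuity is assumed, and $H_t$ may record every inner product that the chart has ever computed.

\noindent{\bf (1) One vector:} the MEWMA chart, its versions whose weight is chosen from past inner products, and the recursive CUSUM chart MC1 of Pignatiello and Runger (1990).

\noindent{\bf (2) Several vectors:} any $k$ such charts run together, and the multivariate moving average, CUSUM and GLRT charts with windows of length at most $k$.

\noindent{\bf Remark.} Charts that threshold individual channels are not direction invariant, and Theorem 1 does not cover them.

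\subsection{A bound for POD}

\begin{theorem}
For each $0<\epsilon<1$ there is $c>0$ with the following property. Let $N\ge J^3$ and $1\le k\le cJ$. For every direction invariant $k$-vector chart, all but at most $\epsilon J$ of the lengths $L=1,2,4,\dots,2^{J-1}$ satisfy
\[
\POD(L,\mu)\le\FDP+\epsilon\quad\text{whenever}\quad
L\theta\le\sqrt N\bigl(2\sqrt{\ln(W/L)}+cJ/k\bigr).
\]
\end{theorem}

The proof shows that the chart typically wastes an initial part of the signal whose energy has order $\sqrt NJ/k$.

We first put the chart in a standard form. Let $n=N-k$. By invariance we may take $Y_0=E_0B_0$, where $E_0$ is a uniformly distributed orthonormal $k$-frame independent of $(B_0,H_0)$. Given $Y_{t-1}=E_{t-1}B_{t-1}$, write
\[
X_t=E_{t-1}\xi_t+R_te_t,
\]
where $R_t\ge0$ and $e_t$ is a unit vector orthogonal to $E_{t-1}$. Rotate $[E_{t-1},e_t]$ to the first $k+1$ coordinate vectors. The input of $\Psi_t$ then depends only on $(B_{t-1},H_{t-1},\xi_t,R_t,U_t)$. It is fixed by the reflection that negates the other coordinates, so the output is fixed too. Hence $Y_t=[E_{t-1},e_t]C_t$, where $C_t$ and $H_t$ are functions of those five variables. A measurable QR factorization gives $C_t=[A_t,a_t]^TB_t$, with a $k\times k$ matrix $A_t$ and a vector $a_t$ such that
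\begin{equation}\label{iso}
A_tA_t^T+a_ta_t^T=I_k .
\end{equation}
Put $E_t=[E_{t-1},e_t][A_t,a_t]^T$, so that $Y_t=E_tB_t$.

Let $\mathcal G$ be generated by $B_0$, $H_0$ and all the $(\xi_t,R_t,U_t)$. It determines the alarms and all the $(A_t,a_t)$. Let $\mathcal F_t$ be the full history up to time $t$, including $E_0$. With $z_t=E_t^T\mu$ and $\zeta_t=e_t^T\mu$ we have
\begin{equation}\label{rec}
z_t=A_tz_{t-1}+a_t\zeta_t .
\end{equation}
Define $T_{(s,t]}=A_t\cdots A_{s+1}$, with $T_{(t,t]}=I_k$, and $v_{s,t}=T_{(s,t]}a_s$. Induction from (\ref{iso}) gives
\begin{equation}\label{sum}
T_{(\nu,t]}T_{(\nu,t]}^T+\sum_{\nu<s\le t}v_{s,t}v_{s,t}^T=I_k .
\end{equation}

The quantity $\Gamma_t=\sum_{\nu<s\le t}\|v_{s,t}\|$ bounds how much of a signal starting after $\nu$ is retained at time $t$. A chart that sums the observations from $\nu+1$ on has $\Gamma_t^2=t-\nu$. The next lemma, which is the main step, says that on a typical interval the average of $\Gamma_t^2$ is smaller than this by a factor of order $(k/J)^2$. A {\em dyadic interval of level $j$} is an interval $(i2^j,(i+1)2^j]\subset(0,W]$.

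\begin{lemma}
Let $0<\eta<1$ and $k\le\eta J/140$. Let $(A_t,a_t)_{t\le W}$ be any random sequence satisfying {\rm(\ref{iso})}. Independently, choose $\ell$ uniformly from $\{0,\dots,J-1\}$ and then a uniformly random dyadic interval $I=(\nu,\nu+2^\ell]$ of level $\ell$. With probability at least $1-\eta$,
\[
\sum_{t\in I}\Gamma_t^2\le C_\eta\,(k|I|/J)^2,
\]
where $C_\eta$ depends only on $\eta$.
\end{lemma}

The proof is in the Appendix. To use the lemma we need a measure under which the chart behaves as if there were no signal, while $z_t$ still responds to the signal.

Let $\psi$ be the cumulant generating function of one coordinate of a uniform unit vector in $\mathbb R^n$. The product formula for Bessel functions (Watson (1944), Section 15.41) gives $e^{\psi(x)}=\prod_i(1+x^2/j_i^2)$, where the $j_i$ are the positive zeros of the Bessel function of order $n/2-1$. Comparing coefficients of $x^2$ gives $\sum_ij_i^{-2}=1/(2n)$. Therefore
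\begin{equation}\label{psi}
\psi''\le1/n,\qquad \psi(x)\le x^2/(2n),\qquad 0\le\psi'(x)\le x/n\quad(x\ge0).
\end{equation}

Fix $\nu$, $L$ and $\mu\ne0$, and write $P=P^{\nu,L}_\mu$ and $\theta_t=\theta-\|z_{t-1}\|^2\in[0,\theta]$. Define $\tilde P$ like $P_0$, with one change. For $\nu<t\le\nu+L$, given $\mathcal F_{t-1}$ and $(\xi_t,R_t,U_t)$, the vector $e_t$ has density
\[
\exp\{R_te^T\mu-\psi(R_t\sqrt{\theta_t})\}
\]
with respect to the uniform law on the unit sphere orthogonal to $E_{t-1}$. The $(\xi_t,R_t,U_t)$ keep their null law and remain independent of the past. So {\em $\tilde P$ agrees with $P_0$ on $\mathcal G$}, and under $\tilde P$ we may generate $\mathcal G$ first and then $E_0,e_1,e_2,\dots$ in order.

\begin{lemma}
Suppose $L\theta^2\le n$. Let $V,y\ge1$, and let $\sigma$ be the smaller of $\nu+L$ and the first $t\ge\nu$ with $\sum_{s=\nu}^t\|z_s\|^2>V$. For every $\mathcal C\in\mathcal F_\sigma$,
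\[
P(\mathcal C)\le e^{V/2+y\sqrt V+1}\tilde P(\mathcal C)+3/y^2 .
\]
\end{lemma}

\noindent{\bf Proof.} We have $\mu^TX_s=z_{s-1}^T\xi_s+R_s\zeta_s$ and $\sum_{\nu<s\le\sigma}\|z_{s-1}\|^2\le V$. On $\mathcal F_\sigma$, by (\ref{psi}),
\begin{align*}
\ln\frac{dP}{d\tilde P}
&=\sum_{\nu<s\le\sigma}\Bigl\{z_{s-1}^T\xi_s-\frac{\|z_{s-1}\|^2}2+\psi(R_s\sqrt{\theta_s})-\frac{\theta_s}2\Bigr\}\\
&\le\frac V2+\frac12+\sum_{\nu<s\le\sigma}\Bigl\{z_{s-1}^T(\xi_s-z_{s-1})+\frac{\theta_s}{2n}(R_s^2-n-\theta_s)\Bigr\}.
\end{align*}
Under $P$, given $\mathcal F_{s-1}$, the variables $\xi_s\sim N(z_{s-1},I_k)$ and $R_s^2\sim\chi^2_n(\theta_s)$ are independent. The last sum is thus a stopped martingale with variance at most $V+L\theta^2(2n+4\theta)/(4n^2)\le3V$. By Chebyshev's inequality it exceeds $y\sqrt V$ with probability at most $3/y^2$. \qed

\begin{lemma}
Let $J\ge2$ and $k\le J$. For $\nu\le t\le\nu+L$ we can write $z_t=d_t+\omega_t$, where $d_t=\sum_{\nu<s\le t}m_sv_{s,t}$ for some scalars $m_s$, in such a way that:

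(i) with $\tilde P$-probability at least $1-e^{-J}$, all $m_s^2\le\kappa:=(1+C/J)\theta^2/N$;

(ii) $\tilde E\|\omega_t\|^2\le k\theta/n$ and $\tilde P\bigl(\sum_{t=\nu}^{\nu+L-1}\|\omega_t\|^2>8JL\theta/n\bigr)\le e^{-J}$.
\end{lemma}

\noindent{\bf Proof.} Given $\mathcal G$ and $\mathcal F_{s-1}$, the cumulant generating function of $\zeta_s$ is $h\mapsto\psi((R_s+h)\sqrt{\theta_s})-\psi(R_s\sqrt{\theta_s})$. By (\ref{psi}), its conditional mean $m_s$ lies in $[0,R_s\theta/n]$, and $\zeta_s-m_s$ has conditional moment generating function at most $e^{\theta h^2/(2n)}$. We use the Chernoff bound (Laurent and Massart (2000))
\begin{equation}\label{lm}
P(\chi^2_n\ge n+2\sqrt{nx}+2x)\le e^{-x}.
\end{equation}
Taking $x=2J$ and summing over $s\le W$ proves (i), since $N\ge J^3$.

By (\ref{rec}), $\omega_t=T_{(\nu,t]}z_\nu+\sum_{\nu<s\le t}(\zeta_s-m_s)v_{s,t}$. Given $\mathcal G$, the frame $E_\nu$ is uniform, so $\tilde E(e^{h^Tz_\nu}\mid\mathcal G)\le e^{\theta\|h\|^2/(2N)}$ for $h\in\mathbb R^k$. Successive conditioning and (\ref{sum}) now give $\tilde Ee^{h^T\omega_t}\le e^{\theta\|h\|^2/(2n)}$. This implies the bound on $\tilde E\|\omega_t\|^2$. Integrating over $h\sim N(0,\frac n{2\theta}I_k)$ gives $\tilde E\exp\{n\|\omega_t\|^2/(4\theta)\}\le2^{k/2}$. Jensen's inequality over $t$ and Markov's inequality bound the probability in (ii) by $2^{k/2}e^{-2J}\le e^{-J}$. \qed\\

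\noindent{\bf Proof of Theorem 1.} We choose constants in the order $y$ (large), $\eta$, $c_1\le1$, and $c\le c_1$ (all small). Put $u=c_1J/k$. Since $u\ge c_1/c$ and $J\ge1/c$, both are as large as we wish. For each dyadic $L$ put
\[
x=\sqrt{2\ln(W/L)},\qquad\rho=\sqrt2\,x+u\le3J,
\]
and fix any $\mu=\mu_L\neq0$ with $L\theta\le\rho\sqrt N$. Discard the lengths with $L<18J^2$ or $x<2y+1$. There are at most $\epsilon J/2$ of them. For the others $L\theta^2\le9J^2N/L\le n$, so Lemma 2 applies.

Let $L_1$ be the smaller of $L$ and the least power of two that is at least $8uL/\rho$. Then $L_1\ge L/J\ge2$ and $L_1\theta\le16u\sqrt N$. Doubling $L$ at least doubles $L_1$, so the map $L\mapsto L_1$ is one-to-one. Choose $L$ uniformly from the $J$ dyadic lengths, counting all probabilities as zero when $L$ is discarded. Choose $\nu$ uniformly from the multiples of $L_1$ in $[0,W-L]$, of which there are at least $W/(2L_1)$. Each value of the {\em head} $I=(\nu,\nu+L_1]$ then has at most twice the probability that it has in Lemma 1.

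{\em Step 1: the head is wasted.} Let $\mathcal H$ be the event that
\[
\sum_{t\in I}\Gamma_t^2\le L_1^2/8\qquad\text{and}\qquad\sum_{t=\nu}^{\nu+L_1-1}\|z_t\|^2\le1 .
\]
The law of the $(A_t,a_t)$ under $\tilde P$ does not depend on the signal, so the bound of Lemma 1 fails for $I$ with average $\tilde P$-probability at most $2\eta$. When it holds and $c$ is small, the first condition of $\mathcal H$ holds. If the bound in Lemma 3(i) holds as well, then
\[
\sum_{t\in I}\|d_t\|^2\le\frac{2\theta^2}NC_\eta(kL_1/J)^2\le512\,C_\eta c_1^2\le1/4 .
\]
The sum of $\|\omega_t\|^2$ over $\nu\le t<\nu+L_1$ has mean at most $L_1k\theta/n\le32c_1$. Since $d_\nu=0$, the average of $\tilde P(\mathcal H^c)$ is at most $2\eta+e^{-J}+128c_1\le4\eta$. Apply Lemma 2 with $V=1$ and length $L_1$. On $\mathcal H$ its stopping time equals $\nu+L_1$, so $\mathcal H^c$ is an admissible event. Thus the average of $P(\mathcal H^c)$ is at most $4\eta e^{y+2}+3/y^2$.

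{\em Step 2: the rest is too weak.} Put $\sqrt V=x-2y\ge1$. Suppose that $\mathcal H$ holds and that neither exceptional event of Lemma 3 occurs. We claim that
\begin{equation}\label{info}
\sum_{t=\nu}^{\nu+L-1}\|z_t\|^2\le V .
\end{equation}
This is immediate if $L_1=L$. Otherwise $L>L_1\ge8uL/\rho$, so $\rho>8u$ and hence $\rho\le2\sqrt J$.

On $\mathcal H$ we have $\sum_{t\in I}\|d_t\|^2\le\kappa L_1^2/8$. So some $t_0$ in the second half of $I$ has $\|d_{t_0}\|^2\le\kappa L_1/4$. Also $d_t=A_td_{t-1}+a_tm_t$, and (\ref{iso}) gives $\|d_t\|^2\le\|d_{t-1}\|^2+\kappa$. Hence $\|d_t\|^2\le\kappa(t-\nu-L_1/4)$ for $t\ge\nu+L_1$, and
\[
\sum_{t=\nu}^{\nu+L-1}\|d_t\|^2\le\kappa\Bigl(\frac{L_1^2}8+\int_{3L_1/4}^{L-L_1/4}s\,ds\Bigr)\le\frac\kappa2(L-L_1/4)^2 .
\]
The square root of the right side is at most $(1+C/J)(\rho-2u)/\sqrt2\le x-u/\sqrt2+C$. The sum of the $\|\omega_t\|^2$ is at most $16J\rho/\sqrt N\le32$. The triangle inequality gives (\ref{info}) once $u$ is large.

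{\em Step 3: change of measure.} Let $\sigma$ be as in Lemma 2 for this $V$ and $L$, and put
\[
\mathcal A=\{\nu<\tau\le\nu+L\},\qquad\mathcal C=\mathcal H\cap\bigl(\mathcal A\cup\{\sigma<\nu+L\}\bigr).
\]
Since $\sigma\ge\nu+L_1$ on $\mathcal H$, we have $\mathcal C\in\mathcal F_\sigma$. By Step 2, $\tilde P(\mathcal C)\le P_0(\mathcal A)+2e^{-J}$. Each time point lies in at most $L/L_1$ of the intervals $(\nu,\nu+L]$, so the average of $\tilde P(\mathcal C)$ over $\nu$ is at most $4L/W$. Moreover
\[
e^{V/2+y\sqrt V+1}=(W/L)e^{1-yx}\le(W/L)e^{-2y^2}.
\]
By Lemma 2 and Step 1, the average of $P(\mathcal A)\le P(\mathcal H^c)+P(\mathcal C)$ over $L$ and $\nu$ is at most
\[
4\eta e^{y+2}+6/y^2+4e^{-2y^2}\le\epsilon^2/2
\]
for suitable $y$ and $\eta$. So for all but $\epsilon J/2$ of the retained lengths there is a $\nu$ with $P(\mathcal A)\le\epsilon$. An alarm in $(\nu,\nu+L]$ requires either $\mathcal A$ or $\tau\le\nu$, and the latter has probability at most the FDP. As the $\mu_L$ were arbitrary, the theorem follows. \qed

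\section{A Chart with Random Reference Values}
\subsection{Definitions}

Let
\[
Q(s,t]=\frac{\|X_{s+1}+\dots+X_t\|^2}{t-s}-N,\qquad b(w)=\sqrt N\bigl(2\sqrt{\ln(W/w)}+b_0\bigr).
\]
If the window has length $w$ and contains $o$ signal observations, then $Q$ has mean $\lambda=\theta o^2/w\le w\theta$ and variance $2N+4\lambda$.

Fix $K\ge1$. A {\em candidate} that starts at time $s+1$ with reference value $\delta>0$ holds the sum $X_{s+1}+\dots+X_t$. At age $w=t-s$ it raises an alarm if $Q(s,t]\ge b(w)$. It is then {\em discarded} if $w$ is a power of two (including 1), $w\delta\ge K\sqrt N$ and $Q(s,t]<w\delta$.

\noindent\underline{\bf Random reference procedure:} {\em Let $\Delta=M\sqrt NJ/k$, where $M\ge1$ is a constant, and begin with no candidates. At each time $t$, start a candidate with an independent reference value $\delta_t$, uniform on $(0,\Delta)$. Update all candidates, raise alarms and make discards. Keep the new candidate if it is not discarded and fewer than $k$ others remain.}

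This is a direction invariant $k$-vector chart with $O(k)$ scalars. Starting a one-sided test at every time goes back to Lorden (1971). The uniform reference values divide the storage equally among time scales, as the restart schedule of Luby et al.\ (1993) divides computing time. Spending little effort until the data look suspicious is also the principle of Banerjee and Veeravalli (2012).

\subsection{False detection probability}

\begin{lemma}
For each $\alpha>0$ there is $b_0$ such that, whenever $N\ge J^3$,
\[
P_0\bigl(Q(s,t]\ge b(t-s)\text{ for some }0\le s<t\le W\bigr)\le\alpha .
\]
\end{lemma}

This is a chi-square version of the scale correction of D\"umbgen and Spokoiny (2001); a proof is in the Appendix. We fix this $b_0$. Then every chart whose alarms are raised by candidates has $\FDP\le\alpha$. The GLRT that inspects all windows with the limits $b(w)$ has bounded excess, by Lemma 5(iii) below.

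\noindent{\bf Remark.} The leading term $2\sqrt{N\ln(W/L)}$ cannot be lowered by any chart when $W/L\to\infty$. Some block of length $L$ contains $\tau$ with null probability at most $2L/W$. If $\mu$ is uniform on a sphere, the most powerful test of that size for that block rejects for large $Q$. Its critical value is $(2+o(1))\sqrt{N\ln(W/L)}$, because $\ln W=o(N)$, while $Q=L\theta+O_p(\sqrt N)$.

\subsection{POD and comparison}

The next lemma concerns a single candidate, with no limit on storage.

\begin{lemma}
Fix $0<\eta<1$.

(i) There is a function $\bar q\le1$ with $\sum_{w=1}^W\bar q(w\delta)\le C_\eta K\sqrt N/\delta$ for all $\delta>0$ and with the following property. If $\theta\le(1-\eta)\delta$, then, wherever the signal lies, a candidate survives age $w$ with probability at most $\bar q(w\delta)$.

(ii) If $\delta\le(1-\eta)\theta$ and $s\ge\nu$, the candidate is discarded by time $\nu+L$ with probability at most $C_\eta/K$.

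(iii) Suppose $0\le(s-\nu)\theta\le\Delta'$ and $L\theta\ge2\sqrt{N\ln(W/L)}+2\Delta'+C\sqrt N$, where $C=C(\eta,b_0)$ is large. Then $Q(s,\nu+L]\ge b(\nu+L-s)$ with probability at least $1-\eta$.
\end{lemma}

\noindent{\bf Proof.} (i) If $w\delta\ge2K\sqrt N$, the candidate has been tested at an age $w'\in(w/2,w]$. By Chebyshev's inequality it passed with probability at most $(2N+4w'\delta)/(\eta w'\delta)^2$. So take $\bar q(x)=1$ for $x<2K\sqrt N$, and $\bar q(x)=\min\{1,8\eta^{-2}(N/x^2+1/x)\}$ otherwise. The bound on the sum follows because $\ln W\le\sqrt N$.

(ii) Sum $(2N+4w\theta)/(\eta w\theta)^2$ over the powers of two with $w\theta\ge K\sqrt N$.

(iii) Here $w=\nu+L-s\ge L/2$, so $b(w)\le b(L)+2\sqrt N$. Thus $g=w\theta-b(w)\ge(C-b_0-2)\sqrt N$. The probability of failure is at most $(2N+4b(w)+4g)/g^2$, and $b(w)\le(2+b_0)N$. \qed

\begin{theorem}
For $0<\alpha<\beta<1$ there are constants $K$, $M$ and $C$ such that, whenever $N\ge J^3$ and $1\le k\le J$, the random reference procedure has excess $CJ/k$.
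\end{theorem}

\noindent{\bf Proof.} Let $\eta=(1-\beta)/6$, and choose $K$ so that the bound in Lemma 5(ii) is at most $\eta$. With $\delta$ uniform on $(0,\Delta)$, put $\Lambda=\sum_{w=1}^WE\bar q(w\delta)$. Then
\[
\Lambda\le\frac1\Delta\int_0^\Delta\min\{W,C_\eta K\sqrt N/\delta\}\,d\delta\le\frac{C_\eta K(3+\ln M)}M\,k\le\frac{\eta k}2
\]
for a large constant $M$.

Let $s+1$ be the first time after $\nu$ with $\delta_{s+1}<\theta/(1-\eta)$, continuing the draws beyond $W$ if necessary. Let $\pi$ be the probability that one draw satisfies this inequality. Then $E(s-\nu)=(1-\pi)/\pi\le\Delta/\theta$, so $(s-\nu)\theta\le\Delta':=\Delta/\eta$ with probability at least $1-\eta$. For large $C$ this implies $s<\nu+L$. Also $\delta_{s+1}\le(1-\eta)\theta$ with probability at least $1-2\eta$.

It remains to find room for this candidate. The mean number of candidates stored at time $\nu$ is at most $\Lambda$, by Lemma 5(i) with $\theta=0$. A candidate started in $(\nu,s]$ has $\theta\le(1-\eta)\delta$, so Lemma 5(i) applies to it too. Counting by age, the mean number of these that remain at time $s<\nu+L$ is at most
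\[
\sum_{w=1}^W(1-\pi)^w\,E\bigl[\bar q(w\delta)\mid\delta\ge\theta/(1-\eta)\bigr]\le\Lambda .
\]
(There are none if $\pi=1$.) By Markov's inequality, all $k$ places are occupied at time $s$ with probability at most $\eta$.

The pair $(s,\delta_{s+1})$ is independent of the observations. By Lemma 5(ii) and (iii), the candidate survives and raises an alarm at time $\nu+L$, except with a further probability $2\eta$. The failure probabilities add up to $6\eta=1-\beta$. \qed\\

Theorems 1 and 2 together give the following.

\begin{cor}
Fix $0<\alpha<\beta<1$ and $0<\gamma<1$. Let $W\to\infty$ with $N\ge J^3$, and consider direction invariant $k$-vector charts with $\FDP\le\alpha$.

(i) For some $c>0$, the least excess has exact order $J/k$, uniformly in $1\le k\le cJ$. Bounded excess is attainable if and only if $\liminf k/\ln W>0$.

(ii) Power $\beta$ for all $L\le W^\gamma$ and all energies above $(2+o(1))\sqrt{N\ln(W/L)}$ is attainable if and only if $k/\sqrt{\ln W}\to\infty$. With $O(1)$ in place of $2+o(1)$, it is attainable if and only if $\liminf k/\sqrt{\ln W}>0$.
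\end{cor}

\noindent{\bf Proof.} Apply Theorem 1 with $\epsilon<\min(\beta-\alpha,\gamma)$, and Theorem 2 with $\min(k,J)$ vectors. For $L\le W^\gamma$, $\ln(W/L)$ has exact order $J$. \qed\\

In particular, however its weight is adapted through inner products, a MEWMA chart needs energy of order at least $\sqrt N\ln W$ at most dyadic lengths. The GLRT needs only $O(\sqrt{N\ln W})$. This does not conflict with the tables of Wu and Siegmund (2022), whose lengths cover a narrow range.

\section{Improving POD by Giving Up Direction Invariance}

The problem is unchanged by rotations. Without a memory limit, averaging a chart over the orthogonal group therefore shows that invariant rules lose no minimax power. Under a memory limit this conclusion fails, because a non-invariant chart can screen many time scales on short summaries of the channels.

Add artificial $N(0,1)$ channels to reach a power of two $N'\in[N,2N)$. Let $l\ge0$ be the least integer with $16^l\ge J/k$, and put $m_i=16^{i-l}N'$. Give the channels random signs and a random order, drawn once. For $0\le i<l$, let $\Pi_iX_t$ consist of the sums over $m_i$ consecutive groups of equal size, scaled to unit variance. This is a form of the sketch of Charikar et al.\ (2004). Put
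\[
\Delta=K4^l\sqrt{N'},\qquad\delta_j=2^{-j}\Delta\quad(0\le j\le J).
\]

\noindent\underline{\bf Screened procedure:} {\em For each $j$, a chain of scale $j$ begins just after every multiple of $2^j$. It takes the tests $i=0,\dots,\min(j,l)-1$ on consecutive blocks of lengths $w=2^{j-i}$. Test $i$ is passed if, with the sum taken over its block,
\[
\Bigl\|\sum\Pi_iX_t\Bigr\|^2\Big/w-m_i\ \ge\ \frac{m_i}{N'}\,w\delta_j=K2^i\sqrt{m_i}.
\]
The chain ends at its first failure. If it passes all its tests, it starts a candidate with reference value $\delta_j$ at the next time. There are $k_i=\lceil M(2^{l-i}+32^{-i}J)\rceil$ places for test $i$ and $\lceil Mk\rceil$ places for candidates. A place is requested just before it is needed, and a chain that finds none ends.}

\begin{theorem}
For $0<\alpha<\beta<1$ there is a constant $C$ such that, whenever $N\ge J^3$ and $1\le k\le J$, some randomized chart has excess $C\sqrt{J/k}$, stores at most $CkN$ numbers and uses at most $CkN$ arithmetic operations per observation. For large $J$ the screened procedure, with suitable constants $K$ and $M$, is such a chart.
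\end{theorem}

The proof is in the Appendix. The stored numbers are ordinary sums of signed channel readings, together with signs and integer labels. With $k=1$, the chart has the order of storage of the MEWMA chart, and for $L\le W^\gamma$ it needs only a constant multiple of the GLRT energy. By Corollary 1, no direction invariant chart with a bounded number of vectors can do this.

\begin{center}
Table 1. Storage and excess for $N\ge J^3$ and $k\le cJ$\\[3pt]
\begin{tabular}{|l|c|c|}\hline
Chart & Storage & Excess\\ \hline
GLRT with limits $b(w)$ & $W$ vectors & $O(1)$\\
Best direction invariant chart & $k$ vectors, unlimited scalars & exact order $J/k$\\
Screened procedure & $O(kN)$ numbers & $O(\sqrt{J/k})$\\ \hline
\end{tabular}
\end{center}

\section{Conclusion}

For normal data with known covariance, $N\ge(\log_2W)^3$ and fixed error probabilities, a direction invariant chart with $k\le c\ln W$ vectors needs additional energy of exact order $\sqrt N(\ln W)/k$. First-order optimality thus needs only slightly more than $\sqrt{\ln W}$ vectors, although bounded excess needs of order $\ln W$. Dropping the invariance reduces the excess at least to the order of its square root.

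Our constants are not optimized, and we make no claim about performance at small $W$. We have not proved that the rate in Theorem 3 is optimal. Lower dimensions and sparse signals also remain to be treated.

\section{Appendix}
\subsection{Proof of Lemma 1}

For an interval $D$, let $1\ge\lambda_1(D)\ge\dots\ge\lambda_k(D)\ge0$ be the squared singular values of $T_D$. The $A_t$ are contractions, so each $\lambda_i(D)$ can only decrease as $D$ grows. Put
\[
F(D)=\sum_i\lambda_i(D),\qquad G(D)=\sum_i\lambda_i(D)(1-\lambda_i(D)).
\]
The mean of $F$ can fall by at most $k$ over all $J$ levels, much as the memory capacity of a recursion is bounded by its dimension (Jaeger (2002)). Telescoping alone gives a factor $k/J$. To obtain its square, we show that at a typical level $T_D$ is close to a partial isometry of constant rank.

{\em Step 1: products.} Let $D$ have halves $D'$ and $D''$. We use two facts from Horn and Johnson (1991, Section 3.3). First, for every $r$,
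\begin{equation}\label{horn}
\prod_{i\le r}\lambda_i(D)\le\prod_{i\le r}\lambda_i(D')\lambda_i(D'').
\end{equation}
Second, if all initial products of one nonincreasing nonnegative sequence are bounded by those of another, then the same holds for their sums.

Suppose $\varpi=\prod_{i\le r}\lambda_i(D)>0$. For $r'>r$, (\ref{horn}) gives $\prod_{r<i\le r'}\lambda_i(D)\le\prod_{r<i\le r'}\{\lambda_i(D')\lambda_i(D'')/\varpi\}$, since $\varpi$ and all the $\lambda_i$ are at most one. Hence
\begin{equation}\label{tail}
\sum_{i>r}\lambda_i(D)\le\varpi^{-1}\sum_{i>r}\lambda_i(D')\lambda_i(D'').
\end{equation}
The case $r=0$ and the inequality $2ab\le a^2+b^2$ give
\begin{equation}\label{G}
G(D')+G(D'')\le F(D')+F(D'')-2F(D).
\end{equation}

{\em Step 2: a typical interval.} Put $p=k/J$ and $\gamma=\eta/70$, and choose the integer $m\ge1$ with $\gamma/2<2^mp\le\gamma$. Discard the event that $\ell<2m$ or $\ell\ge J-2m$, which has probability at most $4m/J\le4\gamma$. Expectations below are restricted to its complement. Let $q=\ell-m$, and let $I^*$ be the dyadic interval of level $\ell+2m$ that contains $I$.

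Let $f_j$ be the expected average of $F$ over all dyadic intervals of level $j$. The differences $f_j-f_{j+1}$ are nonnegative and add up to at most $k$. Since $\ell$ is uniform, the difference at any fixed offset from $\ell$ has mean at most $p$.

A bar with subscript $j$ denotes the average over the dyadic subintervals of $I$ of level $j$. Put $x_j=\bar F_j-\bar F_{j+1}\ge0$ for $0\le j<\ell$, and $x_j=0$ for $j<0$. Then $Ex_{q+i}\le p$ for each $i<m$, and $E\{F(I)-F(I^*)\}\le2mp$. By (\ref{G}), $EG(I^*)\le p$. Therefore
\[
S=G(I^*)+F(I)-F(I^*)+\sum_{j=q}^{\ell-1}2^{\ell-j}x_j,\qquad
S'=\sum_{i\ge0}2^{-i/2}(x_{q-i}+\dots+x_q)^{1/2}
\]
satisfy $ES\le(1+2m+2^{m+1})p\le4\gamma$ and $ES'\le C\sqrt p$.

Let $r$ be the number of $i$ with $\lambda_i(I^*)>1/2$. For $D\subset I^*$ put
\[
g(D)=\sum_{i>r}\lambda_i(D),\qquad h(D)=-\sum_{i\le r}\ln\lambda_i(D).
\]
Then $g(I^*)\le2G(I^*)$ and $h(I^*)\le4G(I^*)$. For $D\subset D^+\subset I^*$ we have
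\begin{equation}\label{gh}
g(D)-g(D^+)\le F(D)-F(D^+)\le g(D)+h(D^+).
\end{equation}
By (\ref{horn}), the sum of $h$ over the $4^m$ dyadic subintervals of $I^*$ of level $\ell$ is at most $h(I^*)$. Given the matrices and $I^*$, the interval $I$ is uniform among these. Three applications of Markov's inequality show that, outside an event of total probability at most $(4+64+1+1)\gamma=\eta$,
\begin{equation}\label{good}
S\le1/16,\qquad S'\le C\sqrt p/\gamma,\qquad h(I)\le4^{-m}h(I^*)/\gamma .
\end{equation}
Assume (\ref{good}) from now on. In particular $h(D)\le h(I^*)\le1/4$ for all $D\subset I^*$.

{\em Step 3: the small singular values decay.} The sum of $F(D)-F(\text{parent of }D)$ over the dyadic $D\subset I$ of level $j<\ell$ equals $2^{\ell-j}x_j$, and each term is nonnegative. So every dyadic $D\subset I$ of level at least $q$ has $F(D)-F(I^*)\le S-G(I^*)$. By (\ref{gh}), $g(D)\le2S\le1/8$. If its level exceeds $q$, then (\ref{tail}) gives
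\[
g(D)\le e^{1/4}g(D')g(D'')\le\frac14\cdot\frac{g(D')+g(D'')}2 .
\]
Thus $\bar g_{j+1}\le\bar g_j/4$ for $q\le j<\ell$. By (\ref{gh}), $\bar g_j-\bar g_{j+1}\le x_j$ for all $0\le j<\ell$. It follows that, for $i\ge0$ and levels between $0$ and $\ell$,
\[
\bar g_{q+i}\le\tfrac43\,4^{-i}x_q,\qquad\bar g_{q-i}\le\tfrac43(x_{q-i}+\dots+x_q).
\]
Consequently
\begin{equation}\label{gsum}
\sum_{j=0}^{\ell}(2^j\bar g_j)^{1/2}\le C2^{q/2}S'.
\end{equation}

{\em Step 4: summing over lags.} The terms of $\Gamma_t$ with $t-s\le1$ add up to at most 2. For $0\le j\le\ell-2$, consider the terms with $2^{j+1}\le t-s<2^{j+2}$. If there are any, then $(t-2^{j+1},t]\subset I$. This interval contains $D_j(t)$, the last dyadic interval of level $j$ that ends by time $t$. Taking traces in (\ref{sum}) and using (\ref{gh}),
\[
\sum_{\nu<s\le t-2^{j+1}}\|v_{s,t}\|^2=F((t-2^{j+1},t])-F((\nu,t])\le F(D_j(t))-F(I)\le g(D_j(t))+h(I).
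\]
By the Cauchy--Schwarz inequality these terms add up to at most $2^{(j+1)/2}\{g(D_j(t))+h(I)\}^{1/2}$. Each interval equals $D_j(t)$ for at most $2^j$ values of $t$. Minkowski's inequality, (\ref{good}) and (\ref{gsum}) give
\[
\Bigl(2^{-\ell}\sum_{t\in I}\Gamma_t^2\Bigr)^{1/2}\le2+C2^{q/2}S'+C\bigl(2^\ell h(I)\bigr)^{1/2}\le C_\eta2^{\ell/2-m},
\]
where we used $\ell\ge2m$ and $p\le2^{-m}$. Since $2^{-m}<2p/\gamma$, the lemma follows. \qed

\subsection{Proof of Lemma 4}

Continue the null observations beyond $W$. Fix an interval $I$ of length $n'$ and an integer $t_0$ in its closure. Consider the windows $(s,t]\subset I$ with $s\le t_0\le t$, and put $Z(s,t)=\|X_{s+1}+\dots+X_t\|^2-(t-s)N$. This is a martingale as $t$ increases and also as $s$ decreases. For $0<v<1/(2n')$, the process $\max_se^{vZ(s,t)}$ is a submartingale in $t$. By Doob's $L^2$ inequality in $s$, its terminal mean is at most $4E\exp\{vn'(\chi^2_N-N)\}$. Doob's maximal inequality and the Chernoff bound behind (\ref{lm}) give
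\[
P_0\bigl(\max Z(s,t)\ge n'(2\sqrt{Nx}+2x)\bigr)\le4e^{-x}.
\]

For $1\le i\le J+1$, put $m=2^{-i}W$ and $x_i=(\sqrt{i\ln2}+a)^2$, where $a\ge4$. Given a window of length $w\in(m,2m]$, round its endpoints outward to multiples of $\lceil m/x_i\rceil$. The resulting interval $I$ has length at most $w(1+2/x_i)$, and the integer part $t_0$ of its midpoint satisfies $s\le t_0\le t$. At most $6\cdot2^ix_i^2$ intervals $I$ arise. So, except with probability $24\sum_{i\ge1}2^ix_i^2e^{-x_i}$, every window satisfies
\[
Q(s,t]<(1+2/x_i)(2\sqrt{Nx_i}+2x_i).
\]
The exceptional probability is below $\alpha$ for large $a$. Since $(i-1)\ln2\le\ln(W/w)$ and $\sqrt N\ge J$, the right side is at most $b(w)$ for a constant $b_0=b_0(a)$. \qed

\subsection{Proof of Theorem 3}

For bounded $J$ the result follows from Theorem 2, so let $J$ be large. Then $m_0\ge J^2/16$ is a large integer. The FDP is controlled by Lemma 4. Since $Jm_0\le kN'$, the storage is of order $N'+MkN+\sum_ik_im_i=O(MkN)$. The groups are nested, so all the $\Pi_iX_t$ are computed in $O(N)$ operations, and the update cost has the order of the storage.

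{\em Step 1: the tests.} The variable $\theta^{(i)}=(N'/m_i)\|\Pi_i\mu\|^2$ has mean $\theta$. Two channels share a group with probability at most $1/m_i$, so its variance is at most $2\theta^2/m_i$. Except with probability $9/m_0$, all $\theta^{(i)}$ lie in $[\theta/2,3\theta/2]$. Condition on signs and an order for which this holds.

Suppose the block of test $i$ in a chain of scale $j$ contains $o$ signal observations. The ratio of the mean of the test statistic to its limit is
\[
\varrho=\theta^{(i)}o^2/(w^2\delta_j).
\]
Take $K\ge1024$. By Chebyshev's inequality, the test is passed with probability at most $1/64$ if $\varrho\le1/2$. It is failed with probability at most $10\cdot2^{-i}/K$ if $\varrho\ge2$. The tests and the candidate of one chain use disjoint observations, so they are independent.

{\em Step 2: a successful chain.} Let $j_*$ be the least $j\ge0$ with $\delta_j\le\theta/4$. We have $\Delta\le6K\sqrt{NJ/k}$, so for large $C$ the energy condition implies $j_*\le J$. Take the first chain of scale $j_*$ that uses only observations after $\nu$. Its candidate is due to start at a nonrandom time $s+1$.

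If $j_*=0$, then $s=\nu$. Otherwise $s-\nu<3\cdot2^{j_*}$ and $\theta<8\delta_{j_*}$. In both cases $(s-\nu)\theta\le24\Delta$, so $s<\nu+L$. Every test in this chain has $\varrho\ge2$, so all are passed with probability at least $1-20/K$. Apply Lemma 5(ii) with $\eta=1/2$, and Lemma 5(iii) with $\Delta'=24\Delta$. For large $K$ and $C$, the chain leads to an alarm with probability at least $1-(1-\beta)/3$, provided it always finds a place.

{\em Step 3: the places.} We bound the demand in the version with unlimited places, which dominates the actual demand. Consider a test that ends by time $s$. If $j_*=0$, then $\varrho=0$. Otherwise
\[
\varrho\le12\cdot2^{j-j_*}\min\{1,9\cdot4^{j_*-j+i}\},
\]
which is at most $1/2$ if $j\le j_*-5$ or $j\ge j_*+2i+8$. Put $\pi_j=\min\{1,8^{8+j_*-j}\}$ for $j\ge j_*-4$, and $\pi_j=0$ otherwise, so that $\sum_j\pi_j\le14$. A chain of scale $j$ then passes its first $i$ tests by time $s$ with probability at most $64^{-i}+\pi_j$.

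At any time, at most one chain of each scale is at test $i$. So the mean demand for test $i$ at a fixed time up to $s$ is at most $C(1+64^{-i}J)$. The demand exceeds $k_i$ with probability at most $(C/M)(2^{i-l}+2^{-i})$, and the sum of these bounds over $i<l$ is at most $3C/M$.

It remains to count the candidates at time $s$. We split them into three groups.

(a) Those requested by time $\nu$ number at most the demand at time $\nu$, which depends on null data only. Requests of scale $j$ are $2^j$ apart, and $2^j\delta_j=\Delta\ge K\sqrt N$. By Lemma 5(i), scale $j$ contributes a mean of at most
\[
64^{-\min(j,l)}\Bigl(1+\sum_{w=1}^W\bar q(w\Delta)\Bigr)\le C\,64^{-\min(j,l)}.
\]

(b) Those requested in $(\nu,s]$ with $j\le j_*-5$ have $\theta\le\delta_j/4$ and $\pi_j=0$, so the same bound applies.

(c) Each scale $j\ge j_*-4$ has at most 49 chains due to finish in $(\nu,s]$. Each makes a request with probability at most $64^{-\min(j,l)}+\pi_j$.

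The total mean is at most $C(1+64^{-l}J)\le2Ck$. So the demand for candidates exceeds $Mk$ with probability at most $2C/M$.

Choose $M$ so that the chain of Step 2 is refused a place with probability at most $(1-\beta)/3$. For large $J$ we also have $9/m_0\le(1-\beta)/3$. The POD is therefore at least $\beta$. \qed

\section*{References}
\begin{description}
\item[{\rm Banerjee, T. and Veeravalli, V. V. (2012)}] Data-efficient quickest change detection with on-off observation control. {\em Sequential Analysis} {\bf 31}: 40--77.
\item[{\rm Chan, H. P. and Walther, G. (2015)}] Optimal detection of multi-sample aligned sparse signals. {\em Annals of Statistics} {\bf 43}: 1865--1895.
\item[{\rm Charikar, M., Chen, K., and Farach-Colton, M. (2004)}] Finding frequent items in data streams. {\em Theoretical Computer Science} {\bf 312}: 3--15.
\item[{\rm Chen, Y., Wang, T., and Samworth, R. J. (2022)}] High-dimensional, multiscale online changepoint detection. {\em Journal of the Royal Statistical Society (B)} {\bf 84}: 234--266.
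\item[{\rm D\"umbgen, L. and Spokoiny, V. G. (2001)}] Multiscale testing of qualitative hypotheses. {\em Annals of Statistics} {\bf 29}: 124--152.
\item[{\rm Garg, S., Hastings, J., Pabbaraju, C., and Sharan, V. (2026)}] A unified approach to memory-sample tradeoffs for detecting planted structures. arXiv:2603.00770.
\item[{\rm Han, D., Tsung, F., Hu, X., and Wang, K. (2007)}] CUSUM and EWMA multi-charts for detecting a range of mean shifts. {\em Statistica Sinica} {\bf 17}: 1139--1164.
\item[{\rm Horn, R. A. and Johnson, C. R. (1991)}] {\em Topics in Matrix Analysis}. Cambridge University Press.
\item[{\rm Jaeger, H. (2002)}] Short term memory in echo state networks. GMD Report 152.
\item[{\rm Lai, T. L. (1995)}] Sequential changepoint detection in quality control and dynamical systems. {\em Journal of the Royal Statistical Society (B)} {\bf 57}: 613--658.
\item[{\rm Laurent, B. and Massart, P. (2000)}] Adaptive estimation of a quadratic functional by model selection. {\em Annals of Statistics} {\bf 28}: 1302--1338.
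\item[{\rm Lorden, G. (1971)}] Procedures for reacting to a change in distribution. {\em Annals of Mathematical Statistics} {\bf 42}: 1897--1908.
\item[{\rm Lowry, C. A., Woodall, W. H., Champ, C. W., and Rigdon, S. E. (1992)}] A multivariate exponentially weighted moving average control chart. {\em Technometrics} {\bf 34}: 46--53.
\item[{\rm Luby, M., Sinclair, A., and Zuckerman, D. (1993)}] Optimal speedup of Las Vegas algorithms. {\em Information Processing Letters} {\bf 47}: 173--180.
\item[{\rm Moen, P. A. J. (2025)}] A grid-based methodology for fast online changepoint detection. arXiv:2504.09573.
\item[{\rm Nikiforov, I. V. (2000)}] A suboptimal quadratic change detection scheme. {\em IEEE Transactions on Information Theory} {\bf 46}: 2095--2107.
\item[{\rm Pignatiello, J. J. and Runger, G. C. (1990)}] Comparisons of multivariate CUSUM charts. {\em Journal of Quality Technology} {\bf 22}: 173--186.
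\item[{\rm Warmuth, M. K., Kot{\l}owski, W., Jones, M., and Amid, E. (2024)}] Noise misleads rotation invariant algorithms on sparse targets. arXiv:2403.02697.
\item[{\rm Watson, G. N. (1944)}] {\em A Treatise on the Theory of Bessel Functions}, 2nd ed. Cambridge University Press.
\item[{\rm Wu, Y. and Siegmund, D. (2022)}] Sequential detection of transient signals in high dimensional data stream. arXiv:2206.11731.
\item[{\rm Wu, Z., Wang, Z., and Deng, M. (2026)}] The cost of working memory in streaming mean estimation. arXiv:2610.39540.
\end{description}

\end{document}
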